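\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\I{{\mathbb I}}
\def\R{{\mathbb R}}
\def\C{{\mathcal C}}
\def\Hp{{\mathcal H^p(C)}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Regret of Generalized Mondrian Forests\\ for General Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhan, Wang and Xia extended Mondrian forests to general convex losses. For $p\le 1$ they bounded the regret against $(p,C)$-smooth functions on $[0,1]^d$ by $n^{-p/(2p+2d)}$, up to logarithms. We keep the Mondrian partitions, fit their values by one pass of a stochastic gradient method, and determine how the best possible regret depends on the loss. Let $\omega$ be a modulus of continuity for the derivative of the conditional risk. For every $0<p<d/2$, the regret of our forest is $O(\tau\omega(\tau))$, where $\tau$ solves $n\tau^{d/p}\omega(\tau)^{\max\{2,\,d/p-1\}}=1$. Nothing is assumed about the design or the true function, and the loss need not be strongly convex. The bound is of smaller order than the chaining rate $n^{-p/d}$ exactly when $\omega(0+)=0$. Under a non-degeneracy condition, no estimator does better by more than a constant factor, apart from one logarithm for irregular moduli when $2p<d<3p$. The forest adapts to $p$ and $\omega$. Examples include power losses, Huber's loss, quantile regression and classification.
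\end{abstract}

\section{Introduction}

Random forests \citep{breiman2001} predict by averaging randomized trees. They are best understood when the partitions are drawn independently of the data, and the Mondrian forest \citep{roy2008,lak2014} is the leading model of this kind. \citet{mourtada2020} proved that it attains minimax rates in least squares regression when the regression function is H\"older smooth. Later work added online adaptation \citep{mourtada2021}, oblique splits \citep{oreilly2021}, debiasing and inference \citep{cattaneo2023}, and responses in a metric space \citep{qiu2026}. The rates in these papers require the true function to be smooth.

\citet{zhan2024} asked for a different guarantee. They allow a general convex loss, assume no model for the true function, and compare the risk of the forest with that of an arbitrary $(p,C)$-smooth function. For $p\le1$ and stopping time $\lambda$, their main theorem bounds this regret by $(1+\lambda)^d/\sqrt n+\lambda^{-p}$, up to factors that are logarithmic in their examples. The best choice of $\lambda$ gives $n^{-p/(2p+2d)}$.

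Other methods are known to do better. For $d>2p$, chaining gives the rate $n^{-p/d}$ for every convex Lipschitz loss. It is attained by online algorithms built on dyadic trees or wavelets \citep{liautaud2024,liautaud2025}, and it is optimal for adversarial sequences \citep{rakhlin2015}. For i.i.d.\ data and the square loss, \citet[Theorems 2 and 7]{rakhlin2017} obtain the same upper bound, together with a lower bound $n^{-p/(d-p)}$ for a class of the same entropy. To our knowledge, $n^{-p/d}$ is the best published upper bound in this range.

We show that the optimal rate depends on the loss, and that a Mondrian forest attains it. The relevant quantity is the modulus of continuity $\omega$ of the derivative of the conditional risk $v\mapsto\E(\ell(v,Y)\mid X=x)$. The contributions are these.
\begin{itemize}
\item We prove a non-asymptotic regret bound for all $p>0$ and all $\omega$ (Theorem \ref{th:upper}). When $d>2p$ and $\omega(\tau)=\tau^\alpha$, $0\le\alpha\le1$, it gives the rate
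\begin{equation}\label{eq:power}
n^{-\frac{(1+\alpha)p}{d+\alpha\max\{2p,\,d-p\}}}
\end{equation}
with no logarithmic factor. The rate is $o(n^{-p/d})$ whenever $\omega(0+)=0$.
\item We prove a matching lower bound for all estimators, separately for each non-degenerate loss and noise model (Theorem \ref{th:lower}).
\item We show that a validation step adapts to $p$ and $\omega$ at the cost of a constant factor (Theorem \ref{th:adapt}).
\end{itemize}
For example, take $p=1$ and $d=4$. The bound of \citet{zhan2024} is $n^{-1/10}$, and chaining gives $n^{-1/4}$. The optimal rate is $n^{-1/4}$ for the absolute loss, $n^{-3/11}$ for the loss $|y-v|^{3/2}$, and $n^{-2/7}$ for Huber's loss or the logistic loss. For $d\le2p$ our forest attains the known chaining rates, and we claim no new rate there.

We do not minimize the empirical risk leaf by leaf, because that rule is suboptimal for every stopping time (Proposition \ref{pr:leaf}). Several parts of our fitting rule come from earlier work. Gradient descent on the increments along a tree is the chaining method of \citet{gaillard2015} and \citet{liautaud2024}. Mondrian trees are fitted jointly by \citet{balog2016}. The coupling of an averaged online learner with a descent step follows \citet{allenzhu2017} and \citet{cutkosky2019}, and smoothing by convolution is used by \citet{duchi2012}. What we add is to run the two coupled updates on different levels of the trees, with descent steps scaled by the cell counts. We also use an exact identity by which piecewise constant trees reproduce a smooth function in expectation.

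\section{Background and Preliminaries}

\subsection{Task in Statistical Learning}
We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^d\times\R$. The law $\mu$ of $X$ is arbitrary. For a loss $\ell:\R\times\R\to\R$, the risk and the conditional risk are
\[
R(h):=\E\,\ell(h(X),Y),\qquad Q(v,x):=\E(\ell(v,Y)\mid X=x).
\]
The regret of an estimator $\hat h_n$ against $h$ is $\E R(\hat h_n)-R(h)$. The expectation is over the data and any randomness in the estimator. We write $T_\beta v:=\max\{-\beta,\min\{v,\beta\}\}$, and a prime denotes the right derivative in $v$.

\subsection{Mondrian partitions}
The Mondrian process starts from the cell $[0,1]^d$. Each cell waits an exponential time whose rate is the sum of its side lengths. It is then cut at a uniform position along a side chosen with probability proportional to its length. Let $MP(\lambda,[0,1]^d)$ be the partition at time $\lambda$. We use two facts from \citet[Propositions 1 and 2]{mourtada2020}.
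\begin{itemize}
\item[(M1)] The cell containing a given $x$ has the law of $\prod_{i=1}^d[(x_i-E_i/\lambda)\vee0,\ (x_i+E_i'/\lambda)\wedge1]$, where the $E_i,E_i'$ are independent standard exponential variables.
\item[(M2)] The expected number of cells is $(1+\lambda)^d$.
\end{itemize}

\section{Methodology}\label{sec:meth}

Fix integers $0\le J_0\le J$. Run $B$ independent Mondrian processes, independently of the data, and record each at the times $2^j$, $j=0,\dots,J$. A \emph{node} of level $j$ is a triple $\nu=(b,j,\C_\nu)$, where $\C_\nu$ is a cell of the $b$-th process at time $2^j$. The node is \emph{coarse} if $j\le J_0$ and \emph{fine} otherwise. An array $a=(a_\nu)$ of node values defines
\[
f_a(x):=\frac1B\sum_\nu a_\nu\,\I(x\in\C_\nu).
\]
The partitions of each process are nested. Hence $f_a$ is an average of $B$ piecewise constant Mondrian trees with stopping time $2^J$.

Let $C$ bound the absolute value of the competing functions, and let $M(y)$ be a Lipschitz constant of $\ell(\cdot,y)$ on $[-C-2,C+2]$. For a width $\tau\in(0,1]$, define
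\begin{equation}\label{eq:psi}
\psi(v,y):=\frac{\ell(u+\tau,y)-\ell(u-\tau,y)}{2\tau}+M(y)(u-T_Cu),\qquad u=T_{C+1}v .
\end{equation}
The first term is a smoothed derivative of the loss. The second pushes predictions back towards $[-C,C]$. Algorithm \ref{alg} defines the estimator.

\begin{algorithm}[ht]
\caption{Fitting the node values of a Mondrian forest.}\label{alg}
\KwIn{The trees, the width $\tau$, and step sizes $\eta_0,\dots,\eta_J>0$.}
Set $a_\nu=w_\nu=0$ and $k_\nu=1$ for every node $\nu$\;
\For{$t=1,\dots,n$}{
 $a\leftarrow(1-1/t)\,a+w/t$\;
 $\xi_t\leftarrow\psi(f_a(X_t),Y_t)$\;
 For each coarse node $\nu$ with $X_t\in\C_\nu$, of level $j$: $w_\nu\leftarrow w_\nu-\eta_j\xi_t$\;
 For each fine node $\nu$ with $X_t\in\C_\nu$, of level $j$: $a_\nu\leftarrow a_\nu-(n/t)^{1/3}\eta_j\xi_t/\sqrt{k_\nu}$, and then $k_\nu\leftarrow k_\nu+1$\;
}
\Return $\hat h_n:=T_{C+1}f_a$.
\end{algorithm}

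Between two visits to a node, $ta_\nu$ increases by the same amount $w_\nu$ in every round. The averaging step can therefore be deferred, and each observation touches only $B(J+1)$ nodes.

\section{Main results}\label{sec:main}

Let $I:=[-C-2,C+2]$ and fix $G>0$.

\begin{assump}\label{as1}
$\E|\ell(0,Y)|<\infty$, and $Q(\cdot,x)$ is convex on $I$ for $\mu$-almost every $x$.
\end{assump}

\begin{assump}\label{as2}
$|\ell(v_1,y)-\ell(v_2,y)|\le M(y)|v_1-v_2|$ for all $v_1,v_2\in I$, and $\E M^2(Y)\le G^2$.
\end{assump}

For a nonnegative convex loss, both follow from the envelope assumption of \citet{zhan2024}: in their notation, take $M=M_2(C+3,\cdot)$. Their tail condition on $Y$ is not needed.

A \emph{modulus} is a continuous nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(\tau)/\tau$ is nonincreasing. In particular, $\tau\le\omega(\tau)\le1$.

\begin{assump}\label{as3}
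For $\mu$-almost every $x$, we have $\E(M(Y)\mid X=x)\le G$ and
\begin{equation}\label{eq:mod}
Q'(v_2,x)-Q'(v_1,x)\le G\,\omega(v_2-v_1)
\end{equation}
for all interior points $v_1,v_2$ of $I$ with $0<v_2-v_1\le1$.
\end{assump}

\begin{definition}[$(p,C)$-smooth class]
Let $p=s+\beta$, where $s\ge0$ is an integer and $\beta\in(0,1]$. The class $\Hp$ consists of the $s$ times differentiable functions $h:[0,1]^d\to[-C,C]$ with $\|\nabla^sh(x)-\nabla^sh(x')\|_2\le C\|x-x'\|_2^\beta$ for all $x,x'$.
\end{definition}

Throughout, we write
\[
q:=d/p,\qquad r_j:=2^{-jp},\qquad N_j:=2^{jd}=r_j^{-q}.
\]

\begin{theorem}[Regret bound of Mondrian forests]\label{th:upper}
Let $p>0$ and let Assumptions \ref{as1}--\ref{as3} hold. For all values of the tuning parameters and every $h\in\Hp$,
\begin{align}
\E R(\hat h_n)-R(h)\le{}&\underbrace{c\sum_{j\le J_0}\Big(\frac{r_j^2N_j}{n\eta_j}+\eta_j\Big)}_{\text{coarse levels}}
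+\underbrace{c\Big(\tau\omega(\tau)+r_J+\frac1{\sqrt B}\Big)}_{\text{approximation error}}\nonumber\\
&+\underbrace{c\sum_{J_0<j\le J}\frac{r_j^2}{\eta_j}\Big(\frac{N_j}{n}+\sqrt{\frac{N_j}{n}}\Big)+c\,\frac{\omega(\tau)}{\tau}\Big(\sum_{J_0<j\le J}\eta_j\Big)^2}_{\text{fine levels}},\label{eq:main}
\end{align}
where $c$ depends only on $d,p,C,G$. If $J_0=J$, the bound holds with $\omega\equiv1$ under Assumptions \ref{as1} and \ref{as2} alone.
\end{theorem}

\begin{remark}
The first sum is the usual chaining bound. The gain comes from the fine levels. At such a level, $h$ can do better than the forest only if the gradient of the risk has nonzero averages over the cells. The advantage of $h$ is linear in these averages, while the descent step lowers the risk by an amount quadratic in them. The proof offsets one against the other.
\end{remark}

For $d>2p$ and real $n\ge1$, define $\tau_n\in(0,1]$ and $\eps_n$ by
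\begin{equation}\label{eq:rate}
n\,\tau_n^{\,q}\,\omega(\tau_n)^{\max\{2,\,q-1\}}=1,\qquad \eps_n:=\tau_n\,\omega(\tau_n).
\end{equation}
The solution exists and is unique, by continuity and strict monotonicity. Given two numbers $\tau,\eps$, we use the step sizes
\begin{equation}\label{eq:steps}
\eta_j=\frac{\eps}{(J_0+1-j)^2}\quad(j\le J_0),\qquad
\eta_j=\frac{\tau}{(j-J_0)^2}+\frac{\tau}{(J+1-j)^2}\quad(J_0<j\le J).
\end{equation}

\begin{corollary}[Regret rate of Mondrian forests]\label{co:rate}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $h\in\Hp$. The constant $c$ below depends only on $d,p,C,G$.
\begin{enumerate}
\item[(i)] Let $d>2p$, and suppose that Assumption \ref{as3} holds or that $\omega\equiv1$. Take $\tau=\tau_n$, $\eps=\eps_n$, $J_0=\max\{j:r_j\ge\tau\}$, $J=\max\{j:r_j\ge\eps\}$, the steps \eqref{eq:steps}, and $B\ge\eps_n^{-2}$. Then
\[
\E R(\hat h_n)-R(h)\le c\,\eps_n .
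\]
\item[(ii)] Let $d\le2p$. Take $\tau=n^{-1/2}$, $J_0=J=\lceil(\log_2n)/(2p)\rceil$, $\eta_j=r_j\sqrt{N_j/n}$ and $B\ge n$. Then the regret is at most $cn^{-1/2}$ if $d<2p$, and at most $cn^{-1/2}\ln n$ if $d=2p$.
\end{enumerate}
\end{corollary}

\begin{remark}
Equation \eqref{eq:rate} can be rewritten as
\begin{equation}\label{eq:gain}
\eps_n=n^{-p/d}\;\omega(\tau_n)^{\min\{d-2p,\;p\}/d}.
\end{equation}
Since $\tau_n\to0$, we have $\eps_n=o(n^{-p/d})$ if and only if $\omega(0+)=0$. For $\omega(\tau)=\tau^\alpha$, the rate $\eps_n$ equals \eqref{eq:power}. By \eqref{eq:reg} below, $B=n$ trees are always enough.
\end{remark}

We turn to optimality. Fix a loss $\ell\ge0$ that is convex on $\R$ in its first argument and has Lipschitz constant $M(y)$ on $I$. Fix also a convex set $\mathcal Q$ of laws on $\R$, which describes the noise. Write $Q_P(v):=\int\ell(v,y)\,dP(y)$. Suppose that each $P\in\mathcal Q$ has $Q_P(0)\le G$ and $\int M^2dP\le G^2$, and that $Q_P$ satisfies \eqref{eq:mod}. The minimax regret is
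\[
V_n:=\inf_{\hat h}\ \sup\Big\{\E R(\hat h)-\inf_{h\in\Hp}R(h)\Big\}.
\]
The infimum is over all real-valued, possibly randomized estimators. The supremum is over all laws of $(X,Y)$ whose conditional laws of $Y$ given $X$ lie in $\mathcal Q$.

\begin{assump}\label{as4}
There are $g>0$ and $C_0<C$ with the following properties.
\begin{enumerate}
\item[(i)] Some $P_+,P_-\in\mathcal Q$ satisfy $Q_{P_+}'\le-g$ and $Q_{P_-}'\ge g$ on $[-C,C]$.
\item[(ii)] For every small $\tau>0$ there are $P_\circ\in\mathcal Q$ and $v_1,v_2\in[-C_0,C_0]$ with $0<v_2-v_1\le\tau$ and $Q_{P_\circ}'(v_2)-Q_{P_\circ}'(v_1)\ge g\,\omega(\tau)$.
\end{enumerate}
\end{assump}

Part (i) says that the responses can pull a prediction in either direction. Part (ii) says that $\omega$ is the true modulus, up to a constant, and that it is attained inside the range of the class. If $\mathcal Q$ consists of all laws on a set $\mathcal Y$, then $\omega$ is, up to constants, the modulus of continuity of $\ell'(\cdot,y)$, taken uniformly over $y\in\mathcal Y$.

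\begin{theorem}[Minimax regret for a general convex loss]\label{th:lower}
In this setting, let $d>2p$ and let Assumption \ref{as4} hold. There are $c_1,c_2>0$ such that, for all large $n$,
\[
c_1\,\eps_n/\ln n\le V_n\le c_2\,\eps_n .
\]
Moreover, $V_n\ge c_1\eps_n$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge3p$;
\item[(b)] $\omega(0+)>0$;
\item[(c)] there are $\alpha,G_1>0$ such that, for all small $\tau$ and all $\theta\in(0,1]$, each of $Q'_{P_\circ},Q'_{P_+},Q'_{P_-}$ increases by at most $G_1\theta^\alpha\omega(\tau)$ on any subinterval of $[-C,C]$ of length $\theta\tau$.
\end{enumerate}
\end{theorem}

Cases (b) and (c) cover every modulus $\tau^\alpha$ with $0\le\alpha\le1$.

The last result of this section concerns the estimator $\bar h_n$ of \citet{zhan2024}. It averages $B$ Mondrian trees with stopping time $\lambda$. Each leaf carries a minimizer of its empirical loss over $[-\beta_n,\beta_n]$, and an empty leaf carries $0$.

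\begin{proposition}[Exact rate of leafwise fitting]\label{pr:leaf}
Let $0<p\le1$. Under Assumptions \ref{as1} and \ref{as2}, with $\beta_n=C$, every $h\in\Hp$ satisfies
\[
\E R(\bar h_n)-R(h)\le2CG\sqrt{(1+\lambda)^d/n}+CG\,(2d/\lambda)^p .
\]
This is of order $n^{-p/(2p+d)}$ for $\lambda=n^{1/(2p+d)}$. Conversely, let $\ell(v,y)=|y-v|$. For all $\lambda$, $B$ and $\beta_n\ge C$, there are a law with $|Y|\le C$ and an $h\in\Hp$ for which the regret of $\bar h_n$ is at least $c(d)\,C\,n^{-p/(2p+d)}$.
\end{proposition}

\section{Model selection: the choice of the tuning parameters}

The tuning in Corollary \ref{co:rate}(i) uses $p$ and $\omega$ only through the four numbers $J_0,J,\tau,\eps$. Put $K:=\lceil2\log_2n\rceil$, and consider all choices with
\[
0\le J_0\le J\le K,\qquad \tau,\eps\in\{1,2^{-1},\dots,2^{-K}\}.
\]
For each choice, run Algorithm \ref{alg} on the first $\lceil n/2\rceil$ observations, with the steps \eqref{eq:steps} and $B\ge n$. Let $\hat h_n^*$ be the candidate with the smallest empirical risk on the remaining observations.

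\begin{theorem}\label{th:adapt}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $0<p<d/2$. Let $\omega$ be any modulus satisfying Assumption \ref{as3}, or let $\omega\equiv1$. Then
\[
\E R(\hat h_n^*)-R(h)\le c(d,p,C,G)\,\eps_n\qquad\text{for all }h\in\Hp .
\]
\end{theorem}

\section{Examples}

In this section $d>2p$. Each upper bound holds both for $\hat h_n$, tuned as in Corollary \ref{co:rate}, and for $\hat h_n^*$.

\subsection{Power losses}
Let $\ell(v,y)=|y-v|^{1+\alpha}$ with $0\le\alpha\le1$. This family runs from $\ell_1$ regression to least squares. Take $M(y)=2(|y|+C+2)^\alpha$. If $\E|Y|^{1+\alpha}<\infty$ and $\E(|Y|^\alpha\mid X)$ is bounded, then Assumptions \ref{as1}--\ref{as3} hold with $\omega(\tau)=\tau^\alpha$.

Let $\mathcal Q$ be the set of all laws on $[-C-1,C+1]$. Assumption \ref{as4} holds with the point masses $P_\pm=\delta_{\pm(C+1)}$ and $P_\circ=\delta_0$, and with $v_2=-v_1=\tau/2$. So the minimax regret has exactly the order \eqref{eq:power}.

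\subsection{Huber's loss}
Huber's loss with a fixed threshold is Lipschitz and has a Lipschitz derivative. Assumptions \ref{as1}--\ref{as3} therefore hold with $\omega(\tau)=\tau$ whenever $\E|Y|<\infty$. The same three point masses verify Assumption \ref{as4}. The minimax regret is of order
\begin{equation}\label{eq:smooth}
n^{-2p/\max\{2p+d,\;2d-p\}},
\end{equation}
even though the conditional risk may be affine on all of $I$.

\subsection{Quantile regression}
For the check loss at level $u\in(0,1)$, we have $M\equiv1$ and $Q'(v,x)=\P(Y\le v\mid X=x)-u$. Here $\omega$ is a modulus of continuity of the conditional distribution function.

Given any modulus $\omega$, let $\mathcal Q$ be the set of laws on $[-C-3,C+3]$ that give mass at most $\omega(t)$ to each subinterval of $I$ of length $t\le1$. Take
\[
P_\pm=\delta_{\pm(C+3)},\qquad P_\circ=\omega(\tau)\,\mathrm{Unif}[0,\tau]+(1-\omega(\tau))P_+ .
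\]
Under $P_\circ$, a subinterval of $I$ of length $t$ has mass at most $\omega(\tau)\min\{1,t/\tau\}\le\omega(t)$. Hence Assumption \ref{as4} and condition (c) hold, and $V_n\asymp\eps_n$ for \emph{every} modulus.

If atoms are allowed, the rate is $n^{-p/d}$. If the conditional density is bounded on $I$, it is \eqref{eq:smooth}. If $\omega(\tau)=1/\ln(e/\tau)$, then \eqref{eq:gain} gives $n^{-p/d}(\ln n)^{-\min\{d-2p,p\}/d}$. The estimator $\hat h_n^*$ attains all these rates without knowing which case holds.

\subsection{Generalized regression and binary classification}
For Poisson regression, $\ell(v,y)=e^v-yv$. Assumptions \ref{as1}--\ref{as3} hold with $\omega(\tau)=\tau$ if $\E Y^2<\infty$ and $\E(Y\mid X)$ is bounded. For $Y\in\{-1,1\}$, they hold with the same modulus for the logistic, exponential, squared hinge and smoothed hinge losses. In all these cases the regret is bounded by a multiple of \eqref{eq:smooth}.

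For the logistic and exponential losses, Assumption \ref{as4} holds with $P_\pm=\delta_{\pm1}$ and $P_\circ=P_+$, so the rate is optimal. For the hinge loss, $\omega\equiv1$ gives the upper bound $n^{-p/d}$.

\subsection{Nonparametric density estimation}
Let $R_0(h):=-\E h(X)+\ln\int_{[0,1]^d}e^h$. For each $i$, toss a fair coin and record either $(X_i,1)$ or $(U_i,0)$, where $U_i$ is an independent uniform point of $[0,1]^d$. Put $\ell(v,1)=-v$ and $\ell(v,0)=e^v-1$. The risk for the new sample satisfies
\[
2R(f)=-\E f(X)+\int e^f-1\ge R_0(f),
\]
with equality if $\int e^f=1$. If $h\in\Hp$, then $h-\ln\int e^h\in\mathcal H^p(2C)$. So the forest run with radius $2C$ has $R_0$-regret at most a multiple of \eqref{eq:smooth}, for every law of $X$. We do not claim that this rate is optimal for density estimation.

\section{Conclusion}

When $d>2p$, the minimax regret against $(p,C)$-smooth functions is governed by the modulus of continuity of the derivative of the conditional risk, through \eqref{eq:rate}. A Mondrian forest with constant leaves attains it adaptively. Three questions are left open. We do not know whether the logarithm in Theorem \ref{th:lower} is needed for irregular moduli when $2p<d<3p$. Our lower bounds use discrete designs, and regular designs may allow faster rates. Finally, for $d<2p$ a curved loss can allow rates faster than $n^{-1/2}$ \citep{rakhlin2017}, and our bound does not capture this.

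\appendix
\section{Proofs}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\thetheorem{A\arabic{theorem}}

The constant $c>0$ may change from line to line. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. For a convex function $Q$ we use the identities
\begin{align}
\Delta_r^2Q(v):={}&Q(v+r)+Q(v-r)-2Q(v)\nonumber\\
={}&\int_0^r\big(Q'(v+u)-Q'(v+u-r)\big)du=\int_0^r\big(Q'(v+u)-Q'(v-u)\big)du.\label{eq:second}
\end{align}
Two lemmas prepare the proof of Theorem \ref{th:upper}. The first represents a smooth function by a forest.

\begin{lemma}\label{le:rep}
There is $A=A(d,p,C)$ such that, for each $h\in\Hp$, some array $a^*$ depending only on $h$ and the trees satisfies
\[
|a_\nu^*|\le Ar_j\ \text{ for all nodes of level $j$},\qquad \E\|f_{a^*}-h\|\le A\,(r_J+B^{-1/2}).
\]
\end{lemma}

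\begin{proof}
By interpolation, all derivatives of $h$ up to order $s$ are bounded by a multiple of $C$. Whitney's theorem \citep[Chapter VI]{stein1970} extends $h$ to $\R^d$ with H\"older norm of order $p$ at most $c(d,p)C$.

Choose $\kappa\in C_c^\infty(\R^d)$ with integral one and vanishing moments of orders $1,\dots,s$. Put $\kappa_j:=2^{jd}\kappa(2^j\cdot)$, $\phi_0:=\kappa_0*h$, and $\phi_j:=(\kappa_j-\kappa_{j-1})*h$ for $j\ge1$. For $S\subseteq\{1,\dots,d\}$ let $\partial_S:=\prod_{i\in S}\partial_i$. The kernel $\partial_S(\kappa_j-\kappa_{j-1})$ annihilates polynomials of degree at most $s$. It has $L^1$ norm at most $c2^{j|S|}$ and is supported within distance $c2^{-j}$ of the origin. Subtracting a Taylor polynomial of $h$ gives the first bound below for $j\ge1$, and the case $j=0$ is immediate. The same expansion applied to $\kappa_J*h-h$ gives the second:
\begin{equation}\label{eq:lp}
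\|\partial_S\phi_j\|_\infty\le c\,2^{j|S|}r_j,\qquad \Big\|h-\sum_{j\le J}\phi_j\Big\|_\infty\le c\,r_J .
\end{equation}

Let $\nu$ be a node of level $j$ whose cell has lower corner $l=(l_1,\dots,l_d)$. Define
\[
a_\nu^*:=\Big(\prod_{i:\,l_i>0}(1+2^{-j}\partial_i)\,\phi_j\Big)(l).
\]
Expanding the product and using \eqref{eq:lp} gives $|a_\nu^*|\le cr_j$.

For a smooth function $\phi$ of one variable, $x\ge0$ and $\lambda>0$,
\[
e^{-\lambda x}\phi(0)+\int_0^x\lambda e^{-\lambda(x-l)}\big(\phi(l)+\lambda^{-1}\phi'(l)\big)\,dl=\phi(x),
\]
because the integrand is the derivative of $e^{-\lambda(x-l)}\phi(l)$. By (M1), the lower corner of the cell containing $x\in[0,1]^d$ has independent coordinates $(x_i-E_i/\lambda)\vee0$. Apply the identity with $\lambda=2^j$ to one coordinate at a time. It shows that, in each tree, the value $a_\nu^*$ of the level $j$ node containing $x$ has expectation $\phi_j(x)$.

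Thus $f_{a^*}(x)$ is an average of $B$ independent variables with mean $\sum_{j\le J}\phi_j(x)$, each bounded by $c\sum_jr_j\le c$. Its variance is at most $c/B$. Integrating over $x$ and using \eqref{eq:lp} finishes the proof.
\end{proof}

The second lemma identifies $\psi$ as the gradient of a smooth convex risk. For $|v|\le C+1$ let $Q_\tau(v,x):=\frac1{2\tau}\int_{-\tau}^\tau Q(v+u,x)\,du$. For $v\in\R$ and bounded $f$, define
\[
\tilde Q(v,x):=Q_\tau(0,x)+\int_0^v\E(\psi(u,Y)\mid X=x)\,du,\qquad \tilde R(f):=\E\,\tilde Q(f(X),X).
\]

\begin{lemma}\label{le:sur}
Under Assumptions \ref{as1} and \ref{as2}, the following hold for almost every $x$ and all bounded $f,\bar f$.
\begin{enumerate}
\item[(i)] $|\psi(v,y)|\le2M(y)$, the function $\tilde Q(\cdot,x)$ is convex and differentiable, and $|\tilde R(f)-\tilde R(\bar f)|\le2G\|f-\bar f\|$.
\item[(ii)] $R(T_{C+1}f)\le\tilde R(f)$.
\item[(iii)] If $|h|\le C$, then $\tilde R(h)\le R(h)+G\tau$.
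\end{enumerate}
Under Assumption \ref{as3}, the term $G\tau$ in (iii) can be replaced by $G\tau\omega(\tau)$, and $\tilde Q'(\cdot,x)$ is Lipschitz with constant $L:=2G\omega(\tau)/\tau$.
\end{lemma}

\begin{proof}
Fix $x$, omit it from the notation, and put $\bar M:=\E(M(Y)\mid X=x)$. Each term in \eqref{eq:psi} is at most $M(y)$ in absolute value, and
\begin{equation}\label{eq:tildeQ}
\tilde Q'(v)=Q_\tau'(u)+\bar M\,(u-T_Cu),\qquad u=T_{C+1}v .
\end{equation}
This is continuous and nondecreasing in $v$, and it is bounded by $2\bar M$. With the Cauchy--Schwarz inequality we obtain (i).

On $[-C-1,C+1]$, Jensen's inequality gives $\tilde Q(v)=Q_\tau(v)+\frac12\bar M(|v|-C)_+^2\ge Q(v)$. Since $|Q_\tau'|\le\bar M$, we have $\tilde Q'\ge0$ to the right of this interval and $\tilde Q'\le0$ to its left. Hence $Q(T_{C+1}v)\le\tilde Q(T_{C+1}v)\le\tilde Q(v)$, which is (ii).

For $|v|\le C$, we have $\tilde Q(v)-Q(v)=\frac1{2\tau}\int_0^\tau\Delta_r^2Q(v)\,dr$. This is at most $\bar M\tau$, which gives (iii). Under Assumption \ref{as3} it is at most $G\tau\omega(\tau)$, by \eqref{eq:second}. In that case we also have, almost everywhere,
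\[
Q_\tau''(u)=\frac{Q'(u+\tau)-Q'(u-\tau)}{2\tau}\le\frac{G\omega(\tau)}{\tau},
\]
and $\bar M\le G\le G\omega(\tau)/\tau$. The last claim now follows from \eqref{eq:tildeQ}.
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:upper}.}
We condition on the trees until the last step. Let $a^*$ be given by Lemma \ref{le:rep}, and let $K_{b,j}$ be the number of level $j$ nodes in tree $b$.

In round $t$, let $z_t$ be the function $f_a$ after the averaging step, and let $f_t$ be that function at the end of the round. Put $f_0:=0$. Let $w_t$ and $k_t$ be the arrays $w$ and $k$ at the start of round $t$. Then $tz_t=(t-1)f_{t-1}+f_{w_t}$, and $w_t$ vanishes on fine nodes. Define
\[
D_t(x):=\tilde Q'(z_t(x),x),\qquad D_{t,\nu}:=\int_{\C_\nu}D_t\,d\mu,\qquad \xi_{t,\nu}:=\xi_t\,\I(X_t\in\C_\nu).
\]
Let $\E_{t-1}$ denote expectation given the first $t-1$ observations. These observations determine $z_t,w_t,k_t$ and $D_t$. We have
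\begin{equation}\label{eq:unb}
\E_{t-1}\xi_{t,\nu}=D_{t,\nu},\qquad \E\xi_t^2\le4G^2,\qquad \langle D_t,f_a\rangle=\frac1B\sum_\nu D_{t,\nu}a_\nu\ \text{ for every array }a .
\end{equation}
All node values are square integrable, since $|\xi_t|\le2M(Y_t)$.

By convexity,
\[
(t-1)\big(\tilde R(z_t)-\tilde R(f_{t-1})\big)+\tilde R(z_t)-\tilde R(f_{a^*})
\le\langle D_t,\,tz_t-(t-1)f_{t-1}-f_{a^*}\rangle=\langle D_t,f_{w_t}-f_{a^*}\rangle .
\]
By Lemma \ref{le:sur},
\[
\tilde R(f_t)-\tilde R(z_t)\le\langle D_t,f_t-z_t\rangle+\frac L2\|f_t-z_t\|^2 .
\]
If $J_0=J$, then $f_t=z_t$, so this step does not need Assumption \ref{as3}.

For a fine node of level $j$, put $\gamma_{t,\nu}:=(n/t)^{1/3}\eta_j/\sqrt{k_{t,\nu}}$. By \eqref{eq:unb},
\[
\E_{t-1}\langle D_t,f_t-z_t\rangle=-\frac1B\sum_{\nu\text{ fine}}\gamma_{t,\nu}D_{t,\nu}^2 .
\]
Add $t$ times the second inequality to the first, take expectations, and sum over $t$. The left side telescopes, and we obtain
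\begin{align}
n\,\E\big(\tilde R(f_n)-\tilde R(f_{a^*})\big)\le{}&\frac1B\sum_{\nu\text{ coarse}}\E\sum_{t=1}^n\xi_{t,\nu}(w_{t,\nu}-a_\nu^*)
+\frac1B\sum_{\nu\text{ fine}}\E\sum_{t=1}^n\big(-a_\nu^*D_{t,\nu}-t\gamma_{t,\nu}D_{t,\nu}^2\big)\nonumber\\
&+\frac L2\sum_{t=1}^nt\,\E\|f_t-z_t\|^2\ =:\ \mathrm{I}+\mathrm{II}+\mathrm{III}.\label{eq:dec}
\end{align}

\textit{Analysis of Part I.} For a coarse node of level $j$, the update gives
\[
2\eta_j\xi_{t,\nu}(w_{t,\nu}-a_\nu^*)=(w_{t,\nu}-a_\nu^*)^2-(w_{t+1,\nu}-a_\nu^*)^2+\eta_j^2\xi_{t,\nu}^2 .
\]
Sum over $t$ and $\nu$. Exactly one node of each tree and level contains $X_t$, so
\begin{equation}\label{eq:I}
\mathrm{I}\le\frac1B\sum_b\sum_{j\le J_0}\Big(\frac{A^2r_j^2K_{b,j}}{2\eta_j}+2G^2n\eta_j\Big).
\end{equation}

\textit{Analysis of Part II.} For a fine node of level $j$, maximizing over $D_{t,\nu}$ gives
\[
-a_\nu^*D_{t,\nu}-t\gamma_{t,\nu}D_{t,\nu}^2\le\frac{(a_\nu^*)^2}{4t\gamma_{t,\nu}}\le\frac{A^2r_j^2\sqrt{k_{t,\nu}}}{4\eta_j\,n^{1/3}t^{2/3}} .
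\]
Within one tree and level, the counts $k_{t,\nu}-1$ sum to $t-1\le n$. By the Cauchy--Schwarz inequality, the numbers $\sqrt{k_{t,\nu}}$ sum to at most $K_{b,j}+\sqrt{nK_{b,j}}$. Since $\sum_{t\le n}t^{-2/3}\le3n^{1/3}$,
\begin{equation}\label{eq:II}
\mathrm{II}\le\frac1B\sum_b\sum_{J_0<j\le J}\frac{3A^2r_j^2}{4\eta_j}\big(K_{b,j}+\sqrt{nK_{b,j}}\big).
\end{equation}

\textit{Analysis of Part III.} Fix a tree and a fine level, and let $\nu$ be the node containing $X_t$. Given $(X_t,Y_t)$, the count $k_{t,\nu}-1$ is binomial with parameters $t-1$ and $\mu(\C_\nu)$. Therefore
\[
\E\Big(\frac{\mu(\C_\nu)}{k_{t,\nu}}\,\Big|\,X_t,Y_t\Big)=\frac{1-(1-\mu(\C_\nu))^t}{t}\le\frac1t .
\]
As $\xi_t^2\le4M^2(Y_t)$, it follows that $\E\big(\xi_t^2\mu(\C_\nu)/k_{t,\nu}\big)\le4G^2/t$. Minkowski's inequality over the trees and levels now gives
\[
\big(\E\|f_t-z_t\|^2\big)^{1/2}\le\frac{2G}{\sqrt t}\Big(\frac nt\Big)^{1/3}\sum_{J_0<j\le J}\eta_j .
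\]
Hence
\begin{equation}\label{eq:III}
\mathrm{III}\le6LG^2n\Big(\sum_{J_0<j\le J}\eta_j\Big)^2 .
\end{equation}

Finally, we average over the trees. By (M2), $\E K_{b,j}\le2^dN_j$, and so $\E\sqrt{K_{b,j}}\le\sqrt{2^dN_j}$. By Lemma \ref{le:sur},
\[
\E R(\hat h_n)-R(h)\le\E\big(\tilde R(f_n)-\tilde R(f_{a^*})\big)+2G\,\E\|f_{a^*}-h\|+G\tau\omega(\tau).
\]
Inserting \eqref{eq:dec}--\eqref{eq:III} and Lemma \ref{le:rep} proves \eqref{eq:main}. \hfill$\Box$

\medskip
\noindent\textit{Proof of Corollary \ref{co:rate}.}
(i) If $\omega\equiv1$, then $\eps=\tau$ and $J_0=J$, so Theorem \ref{th:upper} applies in both cases. The approximation error is at most $c\eps$, since $r_J<2^p\eps$.

Equation \eqref{eq:rate} says that $n=\eps^{-2}\tau^{-1}\max\{\tau^{3-q},\eps^{3-q}\}$. Powers are monotone, so
\begin{equation}\label{eq:nlarge}
n\ge\eps^{-2}\tau^{-1}r^{3-q}\qquad\text{for all }r\in[\eps,\tau].
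\end{equation}
For $j\le J_0$, take $r=\tau$ to get
\[
\frac{r_j^2N_j}{n}\le\eps^2\Big(\frac{\tau}{r_j}\Big)^{q-2}\le\eps^2\,2^{-(d-2p)(J_0-j)} .
\]
With the steps \eqref{eq:steps}, the coarse levels contribute at most
\[
c\eps\sum_{i\ge0}\big((i+1)^22^{-(d-2p)i}+(i+1)^{-2}\big)\le c\eps .
\]
For $J_0<j\le J$, take $r=r_j$ to get $N_j/n\le\eps^2\tau/r_j^3$. Therefore
\[
r_j^2\Big(\frac{N_j}n+\sqrt{\frac{N_j}n}\Big)\le\eps\tau\Big(\frac{\eps}{r_j}+\sqrt{\frac{r_j}{\tau}}\Big)\le\eps\tau\big(2^{-p(J-j)}+2^{-p(j-J_0-1)/2}\big).
\]
Use $\eta_j\ge\tau(J+1-j)^{-2}$ for the first term and $\eta_j\ge\tau(j-J_0)^{-2}$ for the second. The first sum over fine levels in \eqref{eq:main} is then at most $c\eps$. The fine steps sum to at most $4\tau$, so the last term is at most $c\tau\omega(\tau)=c\eps$.

(ii) Here \eqref{eq:main} is at most $cn^{-1/2}\big(1+\sum_{j\le J}2^{j(d/2-p)}\big)$. \hfill$\Box$

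\medskip
We record two properties of the rate. For $q>2$, $n\ge1$ and $m\ge1$,
\begin{equation}\label{eq:reg}
\eps_n\ge n^{-2/(q+2)},\qquad \eps_{mn}\ge\eps_n/m .
\end{equation}
The first follows from \eqref{eq:nlarge} with $r=\tau_n$, together with $\tau_n^2\le\eps_n$. For the second, monotonicity of $\omega$ in \eqref{eq:rate} gives $\tau_{mn}\ge m^{-1/q}\tau_n$. Since $\omega(\theta\tau)\ge\theta\omega(\tau)$ for $\theta\le1$, we get $\eps_{mn}\ge m^{-2/q}\eps_n\ge\eps_n/m$.

\medskip
\noindent\textit{Proof of Theorem \ref{th:lower}.}
The upper bound is Corollary \ref{co:rate}(i). For the lower bounds, fix a small $\tau\le(C-C_0)/3$ and abbreviate
\[
\omega:=\omega(\tau),\qquad\eps:=\tau\omega,\qquad\zeta:=g/(4G).
\]
Each $Q_P$ is $G$-Lipschitz on $I$, so $\zeta\le1/4$. The constants below do not depend on $\tau$ or $n$.

\textit{Step 1: a reference mixture.} Let $P_\circ,P_+,P_-,v_1,v_2$ be as in Assumption \ref{as4}, and put $\bar v:=(v_1+v_2)/2$. For a probability vector $\pi=(\pi_\circ,\pi_+,\pi_-)$, write $Q_\pi:=\sum_k\pi_kQ_{P_k}$. Let $e_\circ,e_+,e_-$ be the unit vectors.

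If $\pi_\circ=\pi_+=\zeta$, then $Q_\pi'\ge g/2-2\zeta G=0$ on $[-C,C]$. If $\pi_\circ=\pi_-=\zeta$, then $Q'_\pi\le0$ there. By continuity, some $\pi^0$ with $\pi^0_\circ=\zeta$ and $\pi^0_\pm\ge\zeta$ satisfies $Q_{\pi^0}(\bar v-\tau)=Q_{\pi^0}(\bar v+\tau)$. By convexity, $Q_{\pi^0}$ has a global minimizer $v_0\in[\bar v-\tau,\bar v+\tau]$. Define
\[
F(\pi,u):=Q_\pi(v_0+u)-Q_\pi(v_0),\qquad \Psi_r(\pi):=-\min_{|u|\le r}F(\pi,u),\qquad\Psi(\pi):=-\inf_{u\in\R}F(\pi,u).
\]
Since $\ell\ge0$, we have $0\le\Psi_r\le\Psi\le G(1+C)$.

The last form of \eqref{eq:second} gives $\Delta_\tau^2Q_{P_\circ}(\bar v)\ge g\eps/2$. Hence
\[
F(\pi^0,\pm2\tau)\ge Q_{\pi^0}(\bar v\pm\tau)-Q_{\pi^0}(\bar v)=\tfrac12\Delta_\tau^2Q_{\pi^0}(\bar v)\ge\zeta g\eps/4=\zeta^2G\eps .
\]
For $|u|\le2\tau$ we have $|F(\pi,u)-F(\pi^0,u)|\le2G\tau\|\pi-\pi^0\|_1$. If $\|\pi-\pi^0\|_1\le\zeta^2\omega/2$, it follows that $F(\pi,\pm2\tau)\ge0$. Convexity then gives $F(\pi,u)\ge0$ for $|u|\ge2\tau$. As $F(\pi^0,\cdot)\ge0$, we conclude that
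\begin{equation}\label{eq:Psi}
\Psi(\pi)\le2G\tau\|\pi-\pi^0\|_1\qquad\text{whenever }\|\pi-\pi^0\|_1\le\zeta^2\omega/2 .
\end{equation}

\textit{Step 2: reduction to one point.} Let $0<r\le\tau$. There are $N\ge cr^{-q}$ points $x_1,\dots,x_N$ at which any values in $[v_0-r,v_0+r]$ can be interpolated by a function in $\Hp$. Indeed, divide $[0,1]^d$ into cubes whose side is of order $r^{1/p}$, with a sufficiently large constant. Let the $x_i$ be their centers, and add to $v_0$ a rescaled smooth bump of the required height in each cube.

Let $(W,\pi)$ be a random pair with finitely many values, where $W>0$ and $\pi$ is a probability vector. Given $(W,\pi)$, let $Z=(Z_\circ,Z_+,Z_-)$ have independent Poisson coordinates with means $W\pi_k$. Put
\[
\bar\pi:=\frac{\E(W\pi\mid Z)}{\E(W\mid Z)},\qquad\Gamma:=\frac{\E(W\Psi_r(\pi))}{\E W},\qquad\Gamma':=\frac{\E(W\Psi(\bar\pi))}{\E W}.
\]
We claim that
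\begin{equation}\label{eq:bayes}
\max\{V_n,0\}\ge\Gamma/2-\Gamma'\qquad\text{if }NW\ge2n\text{ almost surely}.
\end{equation}

To prove this, draw independent copies $(W_i,\pi_i)$, $i\le N$, and put $S:=\sum_iW_i\ge2n$. Let $X=x_i$ with probability $W_i/S$. Then draw a label $k$ from $\pi_i$, and draw $Y$ from $P_k$. The conditional laws of $Y$ lie in $\mathcal Q$, because $\mathcal Q$ is convex. By interpolation,
\[
\inf_{h\in\Hp}R(h)\le R(v_0)-\gamma,\qquad\gamma:=S^{-1}\sum_iW_i\Psi_r(\pi_i).
\]

Take a sample whose size $T$ is Poisson with mean $S$. Cantelli's inequality gives $\P(T<n)\le S/(S+(S/2+1)^2)\le1/2$. Let $\hat h$ be an estimator with worst-case regret $V$. Define $\tilde h$ as $\hat h$ applied to the first $n$ observations if $T\ge n$, and as the constant $v_0$ otherwise. Conditionally on all the pairs $(W_i,\pi_i)$,
\[
\E R(\tilde h)-R(v_0)\le\P(T\ge n)(V-\gamma)\le\max\{V,0\}-\gamma/2 .
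\]
Multiplying by $S$ and taking expectations gives
\[
\sum_i\E\big(W_iF(\pi_i,\tilde h(x_i)-v_0)\big)\le N\,\E W\,\big(\max\{V,0\}-\Gamma/2\big).
\]

Now condition on the sample, its labels, and the randomness of the estimator. Let $Z_{i,k}$ count the observations at $x_i$ with label $k$. The likelihood is proportional to $\prod_i\big(e^{-W_i}\prod_k(W_i\pi_{i,k})^{Z_{i,k}}\big)$. So the posterior law of $(W_i,\pi_i)$ is the law of $(W,\pi)$ given $Z=Z_i$. The function $F$ is linear in $\pi$ and bounded below. Hence each summand on the left is at least $-\E(W\Psi(\bar\pi))=-\Gamma'\,\E W$. This proves \eqref{eq:bayes}.

\textit{Step 3: light points hidden among heavy ones.} Take $r=\eps$ and $\rho:=\zeta^2\omega/48$. With probability $\rho$, let $(W,\pi)=(1,\pi^0)$. For each label $k$, with probability $(1-\rho)\pi_k^0$, let $(W,\pi)=(\rho,e_k)$. Then $\E W\le2\rho$ and $\Psi_\eps(e_+)\ge g\eps$. It follows that $\Gamma\ge\zeta g\eps/4=\zeta^2G\eps$.

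If $Z=0$, or if two different labels occur, then $\bar\pi=\pi^0$. Otherwise a single label $k$ occurs $m\ge1$ times. In that case $\bar\pi$ is a mixture of $e_k$ and $\pi^0$, and the ratio of their weights is
\[
\frac{(1-\rho)\pi_k^0\cdot\rho\cdot e^{-\rho}\rho^m}{\rho\cdot e^{-1}(\pi^0_k)^m}\le e\rho\,(\rho/\pi_k^0)^{m-1}\le3\rho .
\]
Thus $\|\bar\pi-\pi^0\|_1\le6\rho$ in all cases, and \eqref{eq:Psi} gives $\Gamma'\le\zeta^2G\eps/4$. The condition in \eqref{eq:bayes} is $N\rho\ge2n$. Hence, for some $c_3>0$,
\begin{equation}\label{eq:lb1}
V_n\ge c\,\eps\qquad\text{if }n\le c_3\,\tau^{-q}\omega^{1-q}.
\end{equation}

\textit{Step 4: weak signals of equal mass.} Let $0<s\le1/2$ and $0<\delta\le1$. Take the constant $W=\delta^2/s^2$ and $\pi=\pi^0+\sigma s\zeta(e_+-e_-)$, where $\sigma$ is a uniform random sign. Evaluating $F$ at $u=\sigma r$ and using Assumption \ref{as4}(i) gives
\begin{equation}\label{eq:Gam}
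\Gamma\ge2\zeta gsr-\tfrac12\Delta_r^2Q_{\pi^0}(v_0)=8\zeta^2Gsr-\tfrac12\Delta_r^2Q_{\pi^0}(v_0).
\end{equation}
The log-likelihood ratio of $\sigma=1$ against $\sigma=-1$ is
\[
\Lambda=l_+Z_+-l_-Z_-,\qquad l_\pm:=\ln\frac{\pi^0_\pm+s\zeta}{\pi^0_\pm-s\zeta}\in[0,3s].
\]
Since $\E(\sigma\mid Z)=\tanh(\Lambda/2)$,
\begin{equation}\label{eq:post}
\|\bar\pi-\pi^0\|_1=2s\zeta\,|\tanh(\Lambda/2)|\le s\min\{1,|\Lambda|\}.
\end{equation}
The two numbers $\sigma\E(\Lambda\mid\sigma)$ are Kullback--Leibler divergences, so they are nonnegative. Their sum is $2Ws\zeta(l_++l_-)\le3\delta^2$. With $\Lambda_0:=\Lambda-\E(\Lambda\mid\sigma)$, we thus have
\begin{equation}\label{eq:llr}
|\Lambda-\Lambda_0|\le3\delta^2,\qquad\E\Lambda_0^2\le9\delta^2,\qquad\E e^{t\Lambda_0}\le e^{9\delta^2t^2}\ \text{ for }3s|t|\le1 .
\end{equation}
The last bound uses the Poisson moment generating function and $e^x-1-x\le x^2$ for $|x|\le1$.

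Suppose first that (c) holds. Take $s=\zeta^2\omega/2$ and $r=\theta\tau$, where the constant $\theta\in(0,1]$ satisfies $G_1\theta^\alpha\le4\zeta^4G$. By \eqref{eq:second}, $\Delta_r^2Q_{\pi^0}(v_0)\le G_1\theta^{1+\alpha}\eps$. So \eqref{eq:Gam} gives $\Gamma\ge2\zeta^4G\theta\eps$. By \eqref{eq:llr}, $\E|\Lambda|\le6\delta$, so \eqref{eq:Psi} and \eqref{eq:post} give $\Gamma'\le6\zeta^2G\delta\eps$. Choose $\delta=\zeta^2\theta/12$. Then \eqref{eq:bayes} shows that, for some $c_4>0$,
\begin{equation}\label{eq:lb2}
V_n\ge c\,\eps\qquad\text{if (c) holds and }n\le c_4\,\tau^{-q}\omega^{-2}.
\end{equation}

In the general case, take
\[
r=\tau,\qquad s=\frac{\omega}{8\zeta^2},\qquad\theta=4\zeta^4,\qquad\delta^2=\frac{\theta^2}{432\ln(1/\tau)} .
\]
Suppose that $s\le\delta^2$. For small $\tau$ we then have $s\le1/2$ and $3\delta^2\le\theta/2$. Since $\Delta_\tau^2Q_{\pi^0}(v_0)\le G\eps$, inequality \eqref{eq:Gam} gives $\Gamma\ge G\eps/2$. Chernoff's bound with $t=\theta/(36\delta^2)$, which is allowed in \eqref{eq:llr}, gives
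\[
\P(|\Lambda|>\theta)\le\P(|\Lambda_0|>\theta/2)\le2e^{-\theta^2/(144\delta^2)}=2\tau^3\le2\tau\eps .
\]
On the event $|\Lambda|\le\theta$, \eqref{eq:post} and \eqref{eq:Psi} give $\Psi(\bar\pi)\le\zeta^2G\eps\le G\eps/16$. Hence $\Gamma'\le G\eps/16+2G(1+C)\tau\eps\le G\eps/8$ for small $\tau$. By \eqref{eq:bayes}, for some $c_5>0$,
\begin{equation}\label{eq:lb3}
V_n\ge c\,\eps\qquad\text{if }n\le c_5\,\tau^{-q}\omega^{-2}/\ln(1/\tau).
\end{equation}
If instead $s>\delta^2$, then $\omega^{-2}/\ln(1/\tau)\le c\omega^{-1}\le c\omega^{1-q}$. In that case \eqref{eq:lb3} follows from \eqref{eq:lb1}, after decreasing $c_5$.

\textit{Step 5: conclusion.} Let $m$ be a large constant and take $\tau=\tau_{mn}$, so that $\tau^{-q}\omega^{-\max\{2,q-1\}}=mn$. In cases (a) and (b), the condition in \eqref{eq:lb1} holds. In case (c) with $q<3$, the condition in \eqref{eq:lb2} holds. In each case $V_n\ge c\eps_{mn}\ge c\eps_n/m$, by \eqref{eq:reg}.

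In the remaining case $2<q<3$, take $\tau=\tau_{mn\ln n}$. By \eqref{eq:rate}, $\ln(1/\tau)\le q^{-1}\ln(mn\ln n)\le\ln n$ for large $n$. So \eqref{eq:lb3} applies, and \eqref{eq:reg} gives $V_n\ge c\eps_n/(m\ln n)$. \hfill$\Box$

\medskip
\noindent\textit{Proof of Proposition \ref{pr:leaf}.}
For the upper bound, convexity allows us to take $B=1$. Condition on the partition, and let it have $K$ cells. Let $h^\circ$ equal, on each cell, the value of $h$ at its center. Let $\hat R$ be the empirical risk. Since $\hat R(\bar h_n)\le\hat R(h^\circ)$ and $\hat R$ is unbiased at fixed functions,
\[
\E R(\bar h_n)-R(h^\circ)\le\E\big((R-\hat R)(\bar h_n)-(R-\hat R)(0)\big).
\]
The right side is a sum over cells. In each cell, take the supremum over the leaf value in $[-C,C]$. Then apply symmetrization and the contraction lemma, which says that coordinatewise $1$-Lipschitz maps do not increase Rademacher averages \citep[Lemmas 26.2 and 26.9]{ssbd}. With independent uniform signs $\sigma_i$, this gives the bound
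\[
\frac{2C}n\sum_\C\E\Big|\sum_i\sigma_iM(Y_i)\I(X_i\in\C)\Big|\le\frac{2C}{\sqrt n}\sum_\C\sqrt{\E\big(M^2(Y)\I(X\in\C)\big)}\le2CG\sqrt{\frac Kn}.
\]
By (M1), the cell containing any given point has expected diameter at most $2d/\lambda$. Jensen's inequality then gives $\E R(h^\circ)-R(h)\le CG(2d/\lambda)^p$. Together with (M2), this proves the upper bound.

For the lower bound, put $\delta:=n^{-1/(2p+d)}$. Suppose first that $\lambda\le1/\delta$. Let $X$ be uniform on the two points $0$ and $x^*:=(\delta,0,\dots,0)$. Let $h(x)=Cx_1^p$ and $Y=h(X)$, so that $R(h)=0$. By (M1), the two points share a leaf with probability $e^{-\lambda\delta}\ge e^{-1}$. If they do not, the tree takes the value $0$ at $0$ and at most $C\delta^p$ at $x^*$. Hence
\[
\E R(\bar h_n)\ge\tfrac12\big(C\delta^p-\E(\bar h_n(x^*)-\bar h_n(0))\big)\ge C\delta^p/(2e).
\]

Suppose next that $\lambda>1/\delta$. Let $X$ be uniform on $[0,1]^d$. Independently, let $Y=\pm C$ with probabilities $(1\pm s)/2$, where $s:=2^{-d/2}\delta^p/8$. Take $h\equiv C$. All leaf values lie in $[-C,C]$, so the regret equals $s\,\E(C-\bar h_n(X))$.

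A leaf has a nonpositive value if it is empty or if a strict majority of its responses are negative. For a leaf with $m$ observations, this has probability at least $1/4$ when $s=0$. By Pinsker's inequality, it has probability at least $1/4-s\sqrt m$ in general. For the leaf containing a given point, (M1) gives $\E m\le n(2/\lambda)^d\le2^d\delta^{-2p}$. So this leaf has a nonpositive value with probability at least $1/8$, and the regret is at least $Cs/8$. \hfill$\Box$

\medskip
\noindent\textit{Proof of Theorem \ref{th:adapt}.}
Let $n_1:=\lceil n/2\rceil$, and consider the tuning of Corollary \ref{co:rate}(i) for sample size $n_1$. By \eqref{eq:reg}, it has $\tau\ge\eps\ge n^{-1/2}$ and $2^{Jd}\le\eps^{-q}\le n^2$. In particular $J\le K$.

Keep $J_0$ and $J$, and round $\tau$ and $\eps$ up to powers of two. The result is one of the candidates. The rounding multiplies $\tau$, $\omega(\tau)$ and each step size by a factor in $[1,2]$, so it changes \eqref{eq:main} by a bounded factor. This candidate therefore has regret at most $c\eps_{n_1}\le2c\eps_n$.

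Condition on the first $n_1$ observations and the trees. There are at most $(K+1)^4$ candidates $f$, and each satisfies $|\ell(f(X),Y)-\ell(0,Y)|\le(C+1)M(Y)$. The validation average of this difference has variance at most $(C+1)^2G^2/(n-n_1)$. The largest deviation among the candidates is at most the square root of the sum of the squared deviations. Therefore
\[
\E R(\hat h_n^*)\le\min_f\E R(f)+\frac{2(C+1)G\,(K+1)^2}{\sqrt{n-n_1}} .
\]
Since $2/(q+2)<1/2$, the last term is at most $c\eps_n$ by \eqref{eq:reg}. \hfill$\Box$

\end{document}
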